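\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\Vm}{V_{\max}}

\title{Tight Guarantees for Particle Belief Approximation of POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online planners for partially observable Markov decision processes (POMDPs) often replace the belief by $C$ weighted particles and solve the resulting particle belief MDP (PB-MDP).
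The existing guarantee for this approximation assumes a finite horizon and a uniform bound $K$ on the importance weights, and it asks for a particle count quadratic in $K$.
We bound the gap between the optimal $Q$-values of the two problems with no assumption on the weights, for finite and discounted infinite horizons.
For an action set $A$ and effective horizon $H$, we show that $\Theta((KH\log|A|+\log(1/\delta))/\epsilon^2)$ particles are necessary and sufficient in the worst case for error $\epsilon\Vm$ with probability $1-\delta$.
For sufficiency, $K$ need only bound the second moment of the weights, averaged over observations.
Our general bound is also tight: every sensor can be placed in a POMDP that attains it up to a universal constant.
Finally, we show that a near-optimal PB-MDP policy remains near-optimal when it is executed with the particle filter itself, so that no exact belief update is needed.
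\end{abstract}

\section{Introduction}

Vehicles, robots and medical decision aids must act on noisy measurements of a state that they cannot see.
The partially observable Markov decision process (POMDP) is the standard model for such tasks \citep{kaelbling1998}.
When states and observations are continuous, successful online solvers search a tree whose nodes are collections of weighted particles \citep{sunberg2018,wu2021}.

\citet{lim2023} gave a general justification for this practice.
They defined the particle belief MDP (PB-MDP) of a POMDP, and their main result (Theorem 3 there) says that the two problems have close optimal $Q$-values with high probability.
It assumes a finite horizon $D$ and a bound $K=d_\infty^{\max}$ on the importance weights that is uniform over all observation sequences.
For error $\epsilon\Rm/(1-\gamma)$ with probability $1-\delta$, the estimate behind it (their Lemma 2) asks for a particle count\footnote{The closed form printed in their Theorem 2 has $K^2$ and $D\log|A|$ in separate terms. Its derivation replaces the minimum that defines $\tilde t$ in their Lemma 2 by a maximum, and Section~\ref{sec:lower} shows that this smaller count is insufficient in general.}
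\begin{equation}\label{eq:old}
C\gtrsim \frac{K^2\,\bigl(D\log(|A|C)+\log(1/\delta)\bigr)}{(1-\gamma)^2\,\epsilon^2}.
\end{equation}
The assumption fails already for a Gaussian state observed in Gaussian noise, and the result does not say how many particles are really needed.

This paper removes the assumption and determines the worst-case particle count, for the same PB-MDP.
We prove an error bound that tends to zero for every POMDP with finitely many actions, bounded rewards, an observation density, and finite effective horizon $H=\sum_{d<D}\gamma^d$.
In the setting of \eqref{eq:old}, it shows that
\begin{equation}\label{eq:new}
C\asymp\frac{K\,H\log|A|+\log(1/\delta)}{\epsilon^2}
\end{equation}
particles suffice for error $\epsilon H\Rm$, and we prove that this many are necessary.
Since $H\le\min\{D,1/(1-\gamma)\}$, the count saves a factor of at least $K/(1-\gamma)^2$ over \eqref{eq:old}.
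The same number of particles suffices for closed-loop control without the exact Bayesian updater assumed by \citet{lim2023}.

The proof rests on one inequality, which bounds errors of both signs by how far certain nonnegative importance sampling estimates fall \emph{below} their means.
Such shortfalls have exponential tails however heavy the weights are.
A union bound is then needed only over action sequences.

Section~\ref{sec:background} fixes notation and reviews earlier work, and Section~\ref{sec:pbmdp} recalls the PB-MDP.
Section~\ref{sec:joint} introduces an intermediate process, the joint belief MDP, and uses it to compare the POMDP with the PB-MDP.
Section~\ref{sec:guarantees} presents the main result, Theorem~\ref{thm:main}, and the closed-loop guarantee, Theorem~\ref{thm:policy}.
Section~\ref{sec:lower} gives the matching lower bounds.
Proofs that are only outlined in the text are completed in the appendices.

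\section{Background and Related Work}\label{sec:background}

\subsection{POMDPs}

A POMDP $\bP=(S,A,O,\cT,\cZ,R,\gamma)$ has a transition kernel $\cT(ds'\mid s,a)$, an observation density $\cZ(o\mid a,s')$ with respect to a measure $\mu$ on $O$, and a reward $R(s,a)$.
The initial state has law $b_0$, and the agent maximizes $\E\sum_{d<D}\gamma^dR(s_d,a_d)$.
A policy $\pi$ chooses $a_d$ using the history $h_d=(a_0,o_1,\dots,a_{d-1},o_d)$ and possibly internal randomness.
We write $\E^\pi$ for expectation under $\pi$, and $Q^*_\bP,V^*_\bP$ for the optimal values.

\subsection{Importance Sampling and Particle Filtering}

Fix a history $h$ of depth $d$.
Draw $s_0,\dots,s_d$ from $b_0$ and $\cT$ under the actions of $h$, ignoring its observations, and set
\[
W_h=\prod_{k=1}^d\cZ(o_k\mid a_{k-1},s_k),\qquad p(h)=\E W_h,\qquad L_h=W_h/p(h).
\]
We consider only histories with $0<p(h)<\infty$, which occur almost surely under every policy.
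The belief $b_h$ satisfies $\int f\,db_h=\E[L_hf(s_d)]$.
After action $a$, the next observation has density $p(hao)/p(h)$.

The importance weight $L_h$ is nonnegative with mean one.
For any such variable $L$, with independent copies $L_1,L_2,\dots$, define
\begin{equation}\label{eq:phi}
\phi_n(L)=\frac1n\,\E\sqrt{L_1^2+\dots+L_n^2}.
\end{equation}
Comparing the $\ell_1$ and $\ell_2$ norms gives $n^{-1/2}\le\phi_n(L)\le1$.
In terms of the effective sample size $\mathrm{ESS}=(\sum_iL_i)^2/\sum_iL_i^2$, this is the mean of $\mathrm{ESS}^{-1/2}$ under the weighting $\frac1n\sum_iL_i$.
It is finite even when $L$ has no moment above the first.

\subsection{Theoretical Analysis of Particle-based Planning}

\citet{kearns2002} showed that sparse sampling plans in an MDP at a cost independent of the number of states.
\citet{ye2017} bounded the error of planning in a POMDP with sampled scenarios, with a dependence on $|O|$.
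\citet{lim2020} treated continuous observations by likelihood weighting under the condition $L_h\le d_\infty^{\max}$, and \citet{lim2023} extended that analysis to the PB-MDP.

Later work has carried the PB-MDP guarantee to new settings.
\citet{levyehudi2024} treat general policies and simplified observation models.
\citet{pariente2026} treat risk-sensitive costs, again under a uniform bound on the weights.
\citet{kalif2026} take a nominal PB-MDP guarantee as an input for robust planning.
\citet{kong2026} give finite-time bounds for particular tree search algorithms under regularity conditions on the observations.

In continuous time, \citet{bouchard2025} prove convergence of a weighted particle control problem.
\citet{bayraktar2026} obtain the sharp order $C^{-1/2}$ for smooth diffusions on a torus, with general action sets and constants that depend on the smoothness of the model.
Two of their devices have counterparts here.
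They drive the exact and particle filters with common observations and actions, and their lower bound lets the planner choose the sign of an empirical fluctuation.

For a single importance sampling problem, \citet{agapiou2017} identify the role of the second moment of the weights, and \citet{chatterjee2018} give sample size bounds that do not require it.

Unlike these results, our bounds identify how the optimal value error of the PB-MDP depends jointly on the weights, the action set, the horizon and the confidence level, and they need neither bounded weights nor smoothness.

\section{Particle Belief MDPs (PB-MDPs)}\label{sec:pbmdp}

A particle belief is a list $\bar b=\{(s_i,w_i)\}_{i=1}^C$ with $w_i\ge0$.
Its total weight is $|\bar b|=\sum_iw_i$.
The \emph{update} of $\bar b$ by $(a,o)$ draws $s_i'\sim\cT(\cdot\mid s_i,a)$, independently of each other and of $o$, and sets $w_i'=w_i\,\cZ(o\mid a,s_i')$.
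For fixed $o$, the expected total weight after the update is
\begin{equation}\label{eq:pbar}
\bar p(o)=\sum_iw_i\int\cZ(o\mid a,s')\,\cT(ds'\mid s_i,a).
\end{equation}

\begin{definition}[Particle Belief MDP; \citealp{lim2023}]
The states of the PB-MDP $\bM$ are particle beliefs.
Action $a$ at $\bar b$ earns $\sum_iw_iR(s_i,a)/|\bar b|$.
An observation $o$ is then drawn with density $\bar p(o)/|\bar b|$, and $\bar b$ is updated by $(a,o)$.
The horizon and discount are those of $\bP$.
\end{definition}

If all weights vanish, we compute the reward and the observation law with equal weights, and the stored weights stay zero.
The root belief $\bar b_0$ consists of $C$ independent draws from $b_0$, each with weight $1/C$.
We write $Q^*_\bM,V^*_\bM$ for the optimal values and $V^\sigma_\bM$ for the value of a randomized Markov policy $\sigma_d(a\mid\bar b)$.

\section{The Joint Belief MDP}\label{sec:joint}

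The problems $\bP$ and $\bM$ generate observations from different laws.
We compare them through a third process, in which the particle filter is fed the observations of the true environment.

\subsection{Process Definition}

\begin{definition}[Joint Belief MDP]
The states of $\bJ$ are pairs $x=(h,\bar b)$.
Under action $a$, an observation $o$ is drawn with density $p(hao)/p(h)$, and the next state is $x'=(h',\bar b')$, where $h'=hao$ and $\bar b'$ is the update of $\bar b$ by $(a,o)$.
The initial state $x_0$ consists of the empty history and $\bar b_0$.
\end{definition}

Put $\Lambda(x)=|\bar b|/p(h)$, so that $\Lambda(x_0)=1$.
For a function $f$ on $S\times A$, let $f(h,a)$ be the mean of $f(\cdot,a)$ under $b_h$, and let $f(\bar b,a)$ be its mean under the normalized weights of $\bar b$ (equal weights if $|\bar b|=0$).
When $f$ takes values in $[1,2]$, we define the \emph{shortfall} and its largest expected discounted sum by
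\begin{align}
e(x,a)&=\bigl(f(h,a)-\Lambda(x)f(\bar b,a)\bigr)_+=\Bigl(f(h,a)-\frac{1}{p(h)}\sum_iw_if(s_i,a)\Bigr)_+,\label{eq:e}\\
U_d(x)&=\max_{a\in A}\bigl\{e(x,a)+\gamma\,\E_\bJ[U_{d+1}(x')\mid x,a]\bigr\},\qquad U_D=0.\label{eq:U}
\end{align}
Note that $0\le e\le2$.
For $D=\infty$, $U_d$ is the increasing limit over finite horizons.

\subsection{Theoretical Analysis}

We first show that $U_0(x_0)$ is small, and then that it controls the gap between $\bP$ and $\bM$.

\subsubsection{Importance Sampling}

\begin{theorem}[Lower-Tail Concentration Bound]\label{thm:tail}
Let $(Y_i,L_i)$ be independent copies of a pair $(Y,L)$ with $0\le Y\le L$ and $\E L=1$.
For all integers $C,n\ge1$ and all $t\ge0$,
\[
\Prob\Bigl(\E Y-\frac1C\sum_{i=1}^CY_i\ge\phi_n(L)\Bigl(1+\frac{nt}{C}\Bigr)\Bigr)\le e^{-t}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:tail}.
It combines two classical ideas: the Laplace transform bound for sums of nonnegative variables \citep{maurer2003}, and the comparison of the expected size of a sum with a truncated second moment \citep{klass1980}.

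\subsubsection{Assumptions for the Analysis}

These conditions are in force throughout the paper.
\begin{enumerate}
\item[(i)] $S$ and $O$ are standard Borel spaces, $A$ is finite, and the model is measurable.
\item[(ii)] Each $\cZ(\cdot\mid a,s')$ is a finite-valued probability density with respect to a $\sigma$-finite measure $\mu$.
\item[(iii)] $|R|\le\Rm$ for a constant $\Rm>0$.
\item[(iv)] $1\le D\le\infty$, $0<\gamma\le1$, and $H=\sum_{d<D}\gamma^d<\infty$. We set $\Vm=H\Rm$.
\end{enumerate}
Our bounds are stated in terms of
\begin{equation}\label{eq:B}
\Phi_d(n)=\sup_\pi\E^\pi\bigl[\phi_n(L_{h_d})\bigr],\qquad
\ell_d=1+(d+1)\log|A|,\qquad
\cB(C)=\frac1H\sum_{d<D}\gamma^d\,\Phi_d\bigl(\lceil C/\ell_d\rceil\bigr).
\end{equation}
Here $\phi_n(L_h)$ is a deterministic function of $h$, and $\E^\pi$ averages it over histories.
Thus $\cB(C)$ measures the average weight degeneracy of a filter that has only $C/\ell_d$ particles at depth $d$.
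Since $\sum_{d<D}(d+1)\gamma^d\le H^2$,
\begin{equation}\label{eq:ell}
\frac1H\sum_{d<D}\gamma^d\ell_d\le1+H\log|A|.
\end{equation}

\subsubsection{Particle Shortfall under Adaptive Actions}

\begin{lemma}[Shortfall Bound]\label{lem:short}
For every measurable $f:S\times A\to[1,2]$, we have $\E U_0(x_0)\le6H\cB(C)$.
Moreover, changing one particle of $\bar b_0$ changes $U_0(x_0)$ by at most $2H/C$.
\end{lemma}

A policy that sees the particles can steer toward histories where they are inaccurate, so the particles are not independent given the history.
They are independent under each fixed action sequence.
We apply Theorem~\ref{thm:tail} to each of the $|A|^{d+1}$ sequences and sum only the part of the shortfall that exceeds a history-dependent threshold.
The resulting factor $\ell_d$ is a selection cost of the kind familiar from adaptive data analysis \citep{russo2016}.
Appendix~\ref{app:short} has the proof.

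\subsubsection{Comparison of the POMDP and the PB-MDP}

Define $f^\pm=\frac12(3\pm R/\Rm)$, and let $U^\pm$ be the value of $U_0(x_0)$ for $f=f^\pm$.
A Markov policy $\sigma$ of $\bM$ can also be run in $\bJ$.
Let $V_\bJ^\sigma$ be its value there with rewards $R(h,a)$.

\begin{theorem}[Shortfall Comparison]\label{thm:compare}
For every realization of $\bar b_0$, every action $a$, and every Markov policy $\sigma$ of $\bM$,
\begin{gather}
-4\Rm U^+\le Q^*_\bM(\bar b_0,a)-Q^*_\bP(b_0,a)\le4\Rm U^-,\label{eq:cmpQ}\\
V^*_\bP(b_0)-V^\sigma_\bJ(x_0)\le6\Rm(U^++U^-)+\tfrac32\bigl(V^*_\bM(\bar b_0)-V^\sigma_\bM(\bar b_0)\bigr).\label{eq:cmpV}
\end{gather}
\end{theorem}

The difficulty is that $\bM$ draws its observation from the expected weight $\bar p(o)$, but then normalizes by the realized weight $|\bar b'|$.
These factors do not cancel, so the values of $\bM$ do not obey a linear recursion in the unnormalized weights.
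Their geometric means with the values of $\bP$ do obey a one-sided recursion.
For $v,y\ge0$, let
\begin{equation}\label{eq:Psi}
\Psi(v,y)=\sqrt{vy}-v\ \le\ \tfrac12(y-v).
\end{equation}
This function is nondecreasing and concave in $y$.
Theorem~\ref{thm:compare} follows by backward induction from the next lemma, applied once to the reward $f^+$ and once to the cost $f^-$; see Appendix~\ref{app:compare}.

\begin{lemma}[Square-Root Bellman Inequality]\label{lem:root}
Let $f:S\times A\to[1,2]$ be measurable.
Let $g$ and $\bar g$ be bounded nonnegative measurable functions of histories and of particle beliefs, respectively.
For $x=(h,\bar b)$ and $a\in A$, put
\[
q=f(h,a)+\gamma\,\E_\bJ[g(h')\mid x,a],\qquad \bar q=f(\bar b,a)+\gamma\,\E_\bM[\bar g(\bar b')\mid\bar b,a].
\]
Then
\[
\Psi\bigl(q,\Lambda(x)\bar q\bigr)\ge-e(x,a)+\gamma\,\E_\bJ\bigl[\Psi\bigl(g(h'),\Lambda(x')\bar g(\bar b')\bigr)\mid x,a\bigr].
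\]
\end{lemma}

\begin{proof}
We omit the conditioning and write $\Lambda=\Lambda(x)$.
Let $\E_o$ denote expectation over the particle moves for fixed $o$.
By \eqref{eq:pbar}, $\E_o|\bar b'|=\bar p(o)$.
By the definition of $\bM$,
\[
\int\bar p(o)\,\E_o\bar g(\bar b')\,d\mu(o)=|\bar b|\,\E_\bM\bar g(\bar b'),
\]
and this also holds when $|\bar b|=0$.
Apply the Cauchy--Schwarz inequality first to $\E_o$ and then to the integral over $\{o:0<p(hao)<\infty\}$:
\begin{align*}
\E_\bJ\sqrt{g(h')\Lambda(x')\bar g(\bar b')}
&=\int\frac{\sqrt{p(hao)g(hao)}}{p(h)}\ \E_o\sqrt{|\bar b'|\,\bar g(\bar b')}\ d\mu(o)\\
&\le\int\sqrt{\frac{p(hao)g(hao)}{p(h)}}\sqrt{\frac{\bar p(o)\,\E_o\bar g(\bar b')}{p(h)}}\ d\mu(o)\\
&\le\sqrt{\E_\bJ g(h')\cdot\Lambda\,\E_\bM\bar g(\bar b')}.
\end{align*}
The Cauchy--Schwarz inequality for two terms gives
\[
\sqrt{q\,\Lambda\bar q}\ge\sqrt{f(h,a)\,\Lambda f(\bar b,a)}+\gamma\sqrt{\E_\bJ g(h')\cdot\Lambda\,\E_\bM\bar g(\bar b')}.
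\]
The first term on the right is at least $\min\{f(h,a),\Lambda f(\bar b,a)\}=f(h,a)-e(x,a)$.
Combine the last two displays and subtract $q$.
\end{proof}

\section{Particle Belief MDP Approximation Guarantees}\label{sec:guarantees}

We now combine Lemma~\ref{lem:short} and Theorem~\ref{thm:compare} to obtain guarantees for values and for policies.

\subsection{Particle Belief MDP $Q$-Value Approximation}

\begin{theorem}[Particle Belief MDP $Q$-Value Error]\label{thm:main}
Under conditions (i)--(iv), for every $C\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $\bar b_0$,
\[
\max_{a\in A}\bigl|Q^*_\bP(b_0,a)-Q^*_\bM(\bar b_0,a)\bigr|\le\Vm\left(24\,\cB(C)+6\sqrt{\frac{\log(2/\delta)}{C}}\right).
\]
Moreover, $\cB(C)\to0$ as $C\to\infty$.
\end{theorem}

\begin{proof}
We use the bounded differences inequalities \citep[Theorem 6.2 and Corollary 3.2]{boucheron2013}.
If a function $F$ of $C$ independent variables changes by at most $c$ when one variable changes, then
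\begin{equation}\label{eq:bd}
\Prob(F-\E F>t)\le e^{-2t^2/(Cc^2)}\quad(t>0),\qquad \operatorname{Var}F\le Cc^2/4.
\end{equation}
By Lemma~\ref{lem:short} and a union bound, with probability at least $1-\delta$ both $U^+$ and $U^-$ are at most $6H\cB(C)+H\sqrt{2\log(2/\delta)/C}$.
The error bound follows from \eqref{eq:cmpQ}, since $4\sqrt2<6$.

Splitting each weight in \eqref{eq:phi} according to whether it exceeds a level $M$ gives
\[
\phi_n(L)\le\sqrt{M/n}+\E[L\mathbf 1\{L>M\}].
\]
Hence $\phi_n(L_h)\to0$ for each $h$.
Under any policy, the density of a history is $p(h)$ times the probability of choosing its actions, which is at most one.
Therefore $\Phi_d(n)\le\sum_{\ba\in A^d}\E^{\ba}\phi_n(L_{h_d})$, where $\E^{\ba}$ refers to playing the fixed sequence $\ba$.
Since $\phi_n\le1$, dominated convergence gives $\Phi_d(n)\to0$ for each $d$, and then $\cB(C)\to0$.
\end{proof}

Any belief can serve as $b_0$, with $\cB$ computed from that belief.
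To obtain explicit rates, define the averaged R\'enyi moments
\[
K_\alpha=\sup_{d<D}\,\sup_\pi\,\E^\pi\bigl[\E(L_h^\alpha)\big|_{h=h_d}\bigr].
\]

\begin{corollary}[Particle Belief MDP Convergence Rates]\label{cor:rates}
\leavevmode
\begin{enumerate}
\item[(a)] For $1<\alpha\le2$, we have $\cB(C)\le K_\alpha^{1/\alpha}\bigl((1+H\log|A|)/C\bigr)^{1-1/\alpha}$.
In particular, the error in Theorem~\ref{thm:main} is at most $\epsilon\Vm$ whenever
\[
C\ge\epsilon^{-2}\max\bigl\{2304\,K_2(1+H\log|A|),\ 144\log(2/\delta)\bigr\}.
\]
\item[(b)] Let $D=\infty$, and suppose $\cZ(o\mid a,s')\le\kappa\,z_a(o)$ for some probability densities $z_a$.
Then $\cB(C)=\mathcal O(C^{-r})$ for every $r\in(0,\frac12]$ with $\gamma\kappa^r<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The $\ell_2$ norm is at most the $\ell_\alpha$ norm, so Jensen's inequality gives $\phi_n(L)\le(\E L^\alpha)^{1/\alpha}n^{1/\alpha-1}$.
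Average over histories and depths, using Jensen's inequality again and \eqref{eq:ell}.

(b) We have $\E L_h^2\le\operatorname{ess\,sup}L_h\le\kappa^d\prod_{k=1}^dz_{a_{k-1}}(o_k)/p(h)$.
The mean of the right side under any policy is at most $\kappa^d$.
Thus $\Phi_d(n)\le\min\{1,\sqrt{\kappa^d/n}\}\le(\kappa^d/n)^r$, and $\sum_d(\gamma\kappa^r)^d\ell_d^r$ converges.
\end{proof}

Because $K_2\le d_\infty^{\max}$, part (a) proves the upper bound in \eqref{eq:new}.
The two constants can be far apart.
For one standard normal state observed once with Gaussian noise of variance $v$, $K_2=1+1/v$, whereas $\operatorname{ess\,sup}L_h=\sqrt{1+1/v}\,e^{o^2/(2+2v)}$ is unbounded in $o$.

\subsection{Particle Belief MDP Planning}

Consider an agent that draws $\bar b_0$ once, updates it with the observations it actually receives, and acts according to a Markov policy $\sigma$ of $\bM$.
For example, $\sigma$ may call an MDP planner on the current particle belief at each step.
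Let $V^\sigma_\bP(b_0)$ be the expected return of this agent in the true POMDP.

\begin{theorem}[Closed-Loop Guarantee without Exact Belief Updates]\label{thm:policy}
Under conditions (i)--(iv),
\[
V^*_\bP(b_0)-V^\sigma_\bP(b_0)\le72\,\Vm\,\cB(C)+\tfrac32\,\E\bigl[V^*_\bM(\bar b_0)-V^\sigma_\bM(\bar b_0)\bigr].
\]
\end{theorem}

\begin{proof}
The agent's particles and actions are functions of its observations and of randomness independent of the environment.
Hence, given everything the agent has seen or drawn, the hidden state has law $b_{h_d}$.
The pair $(h_d,\bar b_d)$ therefore evolves as $\bJ$, and $V^\sigma_\bP(b_0)=\E V^\sigma_\bJ(x_0)$.
Take expectations in \eqref{eq:cmpV} and apply Lemma~\ref{lem:short}.
\end{proof}

Theorem 4 of \citet{lim2023} assumes an exact Bayesian update between planning steps, and its proof loses a further factor $1/(1-\gamma)$ in passing from values to policies.
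Theorem~\ref{thm:policy} avoids both.

\section{Particle Belief MDP Lower Bounds}\label{sec:lower}

A \emph{sensor} consists of a random element $X$ of a standard Borel space and a measurable observation density $z(o\mid X)$.
With $X_i$ independent copies of $X$, define
\[
\Phi(n)=\frac1n\int\E\Bigl(\sum_{i=1}^nz(o\mid X_i)^2\Bigr)^{1/2}d\mu(o).
\]
Every sensor gives rise to a POMDP on which the term $\cB(C)$ in Theorem~\ref{thm:main} is attained.

\begin{theorem}[Tightness for Every Sensor]\label{thm:sensor}
Let $|A|\ge2$, $D\ge2$ and $\gamma\ge\frac12$, with $H<\infty$.
For every sensor, there is a POMDP with $\Phi_d=\Phi$ for $1\le d<D$ such that, for every $C\ge1$ and $a\in A$,
\[
\Prob\Bigl(Q^*_\bM(\bar b_0,a)-Q^*_\bP(b_0,a)>\tfrac1{270}\Vm\,\cB(C)\Bigr)\ge\tfrac1{65}.
\]
\end{theorem}

In the construction, the state carries a hidden label and a hidden fair sign.
After one observation, the agent uses its actions to guess a sign for each of about $H\log|A|$ labels.
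No guess is profitable in the true problem, but the PB-MDP planner can fit its guesses to the particles, separately for each observation.
A sensor with $K$ equally likely noiseless outputs gives the first term of \eqref{eq:new}.

\begin{theorem}[Worst-Case Particle Count]\label{thm:minimax}
There is a universal constant $c>0$ with the following property.
Let $|A|,D,\gamma$ be as in Theorem~\ref{thm:sensor}, let $K\ge1$ be an integer, and let $0<\epsilon\le1/50$ and $0<\delta\le10^{-5}$.
If
\[
C\le c\,\frac{KH\log|A|+\log(1/\delta)}{\epsilon^2},
\]
then some POMDP with $L_h\le K$ for all $h$ has $Q$-value error greater than $\epsilon\Vm$ with probability greater than $\delta$.
\end{theorem}

The proofs are in Appendices~\ref{app:sensor} and~\ref{app:minimax}.
Together with Corollary~\ref{cor:rates}, they establish \eqref{eq:new} both for the class $d_\infty^{\max}\le K$ and for the larger class $K_2\le K$.
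Taking $|A|=2^{K^2}$ with the other parameters fixed shows that order $K^3$ particles can be necessary.
So no count of order $K^2+\log|A|$ is sufficient in general.

The first term is also necessary for choosing good actions.
In the first example of Appendix~\ref{app:minimax}, let one initial action replace the guessing game by a sure reward $\epsilon\Rm$ per step.
The optimal PB-MDP policy rejects that action with probability at least $1/65$, so its expected loss in $\bP$ is at least $\epsilon\Vm/65$.

\section{Conclusion}

We have shown that the PB-MDP approximates its POMDP without any restriction on the importance weights, and we have determined the worst-case number of particles up to a universal constant.
The guarantee carries over to policies executed with the particle filter alone.

Several questions remain open.
The lower bounds concern constructed problems, and a particular POMDP may need far fewer particles.
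The constant $K_2$ can grow exponentially with depth because the PB-MDP does not resample, and the corresponding bound with resampling is not addressed here.
Finally, the factor $\log|A|$ is necessary, so a guarantee for continuous actions will need further structure, such as regularity in the action.

\appendix

\section{Proof of Theorem~\ref{thm:tail} -- Lower-Tail Concentration Bound}\label{app:tail}

Let $\zeta=n\phi_n(L)>0$ and $N=(L_2^2+\dots+L_n^2)^{1/2}$.
Then $N$ is independent of $L_1$, and $\E N\le\zeta$.
Read $0/0$ as $0$.
By symmetry, and by Jensen's inequality conditionally on $L_1$,
\[
\zeta=n\,\E\frac{L_1^2}{(L_1^2+N^2)^{1/2}}\ge n\,\E\frac{L_1^2}{L_1+N}\ge n\,\E\frac{L^2}{L+\zeta}.
\]
With $\psi(y)=y^2/(1+y)$, this says $\E\psi(L/\zeta)\le1/n$.
On $[0,\infty)$, the function $\psi$ is increasing and $e^{-y}\le1/(1+y)=1-y+\psi(y)$.
Therefore
\[
\E e^{-Y/\zeta}\le1-\frac{\E Y}{\zeta}+\frac1n\le\exp\Bigl(-\frac{\E Y}{\zeta}+\frac1n\Bigr).
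\]
By independence, $\E\exp\bigl(\sum_{i=1}^C(\E Y-Y_i)/\zeta\bigr)\le e^{C/n}$.
Markov's inequality shows that the event $\sum_i(\E Y-Y_i)\ge\zeta(C/n+t)$ has probability at most $e^{-t}$.
Dividing by $C$ gives the claim.\qed

\section{Proof of Lemma~\ref{lem:short} -- Shortfall Bound}\label{app:short}

Both claims pass to the limit in the horizon, so we assume $D<\infty$.

\paragraph{Expectation.}
Let $\sigma$ be a Markov policy of $\bJ$ that attains the maxima in \eqref{eq:U}.
Then $\E U_0(x_0)=\sum_{d<D}\gamma^d\,\E^\sigma e(x_d,a_d)$, where the expectations include the draw of $\bar b_0$.
Fix $d$ and put $n=\lceil C/\ell_d\rceil$.
It suffices to show that $\E^\sigma e(x_d,a_d)\le6\Phi_d(n)$.
If $C<\ell_d$, then $n=1$ and $\Phi_d(1)=1$, and this follows from $e\le2$.
So assume $C\ge\ell_d$, in which case $n\ell_d/C\le2$.

Write $\phi(h)=\phi_n(L_h)$ and $N=|A|^{d+1}$, and define the threshold
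\[
\theta(h)=2\phi(h)\Bigl(1+\frac nC\log N\Bigr).
\]
First run $\bJ$ under a fixed sequence $\ba\in A^{d+1}$.
The particle trajectories are then independent of each other and of the observations.
Given $h_d=h$, the pairs $(s_{d,i},\,Cw_{d,i}/p(h))$ are thus independent copies of $(s_d,L_h)$.
Theorem~\ref{thm:tail} with $Y=L_hf(s_d,a_d)/2$ gives
\[
\Prob^{\ba}\Bigl(e(x_d,a_d)\ge2\phi(h)\Bigl(1+\frac{nt}C\Bigr)\Bigm|h_d=h\Bigr)\le e^{-t}.
\]
Integrating over $t\ge\log N$, and then over $h$, we get
\begin{equation}\label{eq:excess}
\E^{\ba}\bigl(e(x_d,a_d)-\theta(h_d)\bigr)_+\le\frac{2n}{CN}\,\E^{\ba}\phi(h_d)\le\frac{2n}{CN}\,\Phi_d(n).
\end{equation}

Next, for every nonnegative measurable $F$,
\[
\E^\sigma F(x_d,a_d)=\sum_{\ba\in A^{d+1}}\E^{\ba}\Bigl[F(x_d,a_d)\prod_{k=0}^d\sigma_k(a_k\mid x_k)\Bigr]\le\sum_{\ba\in A^{d+1}}\E^{\ba}F(x_d,a_d).
\]
With \eqref{eq:excess}, this gives $\E^\sigma(e(x_d,a_d)-\theta(h_d))_+\le(2n/C)\Phi_d(n)$.
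An agent in $\bP$ can simulate the particles using internal randomness, so $\sigma$ is one of the policies in the definition of $\Phi_d$.
Hence $\E^\sigma\phi(h_d)\le\Phi_d(n)$.
Using $e\le\theta+(e-\theta)_+$ and $1+\log N=\ell_d$, we conclude that
\[
\E^\sigma e(x_d,a_d)\le2\Phi_d(n)\Bigl(1+\frac{n\ell_d}{C}\Bigr)\le6\Phi_d(n).
\]

\paragraph{Bounded differences.}
Let $H_d=\sum_{k=d}^{D-1}\gamma^{k-d}$, and let $x^{-i}$ be $x$ with the weight $w_i$ set to zero.
We claim that
\begin{equation}\label{eq:delete}
0\le U_d(x^{-i})-U_d(x)\le2H_d\,w_i/p(h).
\end{equation}
This is trivial for $d=D$.
By \eqref{eq:e}, $0\le e(x^{-i},a)-e(x,a)\le2w_i/p(h)$.
In $\bJ$, the laws of the observation and of the particle moves do not depend on the weights.
We may therefore couple the successors of $x$ and $x^{-i}$ so that they are $x'$ and $(x')^{-i}$.
Also,
\[
\E_\bJ\Bigl[\frac{w_i'}{p(h')}\Bigm|x,a\Bigr]\le\frac{w_i}{p(h)}\iint\cZ(o\mid a,s')\,\cT(ds'\mid s_i,a)\,d\mu(o)=\frac{w_i}{p(h)}.
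\]
Since $H_d=1+\gamma H_{d+1}$, backward induction in \eqref{eq:U} proves \eqref{eq:delete}.

At the root, $U_0(x_0)$ lies in the interval $[U_0(x_0^{-i})-2H/C,\ U_0(x_0^{-i})]$.
A particle of weight zero never contributes to \eqref{eq:e}, so this interval does not depend on $s_i$.\qed

\section{Proof of Theorem~\ref{thm:compare} -- Shortfall Comparison}\label{app:compare}

Rewards are bounded and $H<\infty$, so every quantity in the theorem is the limit of its finite-horizon truncations.
We may thus assume $D<\infty$.
Throughout, $x=(h,\bar b)$ is a state at depth $d$, $\Lambda=\Lambda(x)$, and all values at depth $D$ are zero.

\paragraph{Underestimation by the PB-MDP.}
Take $f=f^+$.
Let $v_d,q_d$ and $\bar v_d,\bar q_d$ be the optimal values for maximizing the reward $f$ in $\bP$ and in $\bM$.
We show by backward induction that
\[
\Psi\bigl(v_d(h),\Lambda\bar v_d(\bar b)\bigr)\ge-U_d(x).
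\]
Assume this at depth $d+1$.
Lemma~\ref{lem:root} with $g=v_{d+1}$ and $\bar g=\bar v_{d+1}$, together with \eqref{eq:U}, gives
\begin{equation}\label{eq:plus}
\Psi\bigl(q_d(h,a),\Lambda\bar q_d(\bar b,a)\bigr)\ge-U_d(x)\qquad\text{for all }a.
\end{equation}
Choose $a$ with $q_d(h,a)=v_d(h)$.
Since $\bar v_d(\bar b)\ge\bar q_d(\bar b,a)$ and $\Psi$ is nondecreasing in its second argument, the induction is complete.

At the root $\Lambda=1$, so \eqref{eq:plus} and \eqref{eq:Psi} give $\bar q_0-q_0\ge-2U^+$.
As $\bar q_0-q_0=(Q^*_\bM-Q^*_\bP)/(2\Rm)$, this is the left inequality in \eqref{eq:cmpQ}.

\paragraph{Overestimation and policy loss.}
Now take $f=f^-$ and regard it as a cost.
Let $v_d,q_d$ be the minimal expected costs in $\bP$.
Let $\bar v_d,\bar q_d$ be the expected costs of the given policy $\sigma$ in $\bM$.
Let $G_d(x,a)$ be the expected cost in $\bJ$ of playing $a$ and then following $\sigma$, minus $v_d(h)$, where the stage cost is $f(h,a)$.
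Put $G_d(x)=\sum_a\sigma_d(a\mid\bar b)\,G_d(x,a)$.
Then
\begin{equation}\label{eq:G}
G_d(x,a)=q_d(h,a)-v_d(h)+\gamma\,\E_\bJ[G_{d+1}(x')\mid x,a].
\end{equation}
In particular $G_d\ge0$.
Because $f\in[1,2]$, the cost from depth $d$ of any policy lies in $[H_d,2H_d]$, where $H_d=\sum_{k=d}^{D-1}\gamma^{k-d}$.
Hence $G_d(x,a)\le H_d\le v_d(h)$.

We show by backward induction that
\begin{equation}\label{eq:minusV}
\Psi\bigl(v_d(h),\Lambda\bar v_d(\bar b)\bigr)\ge\tfrac13G_d(x)-U_d(x).
\end{equation}
Assume this at depth $d+1$.
Fix $a$, and abbreviate $v=v_d(h)$, $q=q_d(h,a)\ge v$ and $y=\Lambda\bar q_d(\bar b,a)$.
Lemma~\ref{lem:root} and \eqref{eq:U} give
\begin{equation}\label{eq:minusQ}
\Psi(q,y)\ge\tfrac\gamma3\,\E_\bJ[G_{d+1}(x')\mid x,a]-U_d(x).
\end{equation}
We claim that $\Psi(v,y)\ge\frac13G_d(x,a)-U_d(x)$, and distinguish two cases.
\begin{enumerate}
\item[(1)] If $y\ge\frac{16}9v$, then $\Psi(v,y)\ge v/3\ge G_d(x,a)/3$, and $U_d\ge0$.
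\item[(2)] If $y<\frac{16}9v$, then for $u\in[v,q]$ we have $\partial_u\Psi(u,y)=\frac12\sqrt{y/u}-1\le-\frac13$.
Hence $\Psi(v,y)\ge\Psi(q,y)+(q-v)/3$, and the claim follows from \eqref{eq:minusQ} and \eqref{eq:G}.
\end{enumerate}
Averaging the claim over $a\sim\sigma_d(\cdot\mid\bar b)$ and using the concavity of $\Psi(v,\cdot)$ proves \eqref{eq:minusV}.

If $\sigma$ is optimal in $\bM$, then $\bar q_0-q_0=(Q^*_\bP-Q^*_\bM)/(2\Rm)$.
By \eqref{eq:minusQ}, $G_1\ge0$ and \eqref{eq:Psi}, this difference is at least $-2U^-$.
That is the right inequality in \eqref{eq:cmpQ}.

For general $\sigma$, \eqref{eq:minusV} and \eqref{eq:Psi} give $G_0(x_0)\le3U^-+\frac32(\bar v_0-v_0)$.
Multiplying by $2\Rm$ yields
\[
V^*_\bP(b_0)-V^\sigma_\bJ(x_0)\le6\Rm U^-+\tfrac32\bigl(V^*_\bP(b_0)-V^\sigma_\bM(\bar b_0)\bigr).
\]
Finally, \eqref{eq:cmpQ} implies $V^*_\bP(b_0)\le V^*_\bM(\bar b_0)+4\Rm U^+$, which gives \eqref{eq:cmpV}.\qed

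\section{Proof of Theorem~\ref{thm:sensor} -- Tightness for Every Sensor}\label{app:sensor}

\paragraph{Construction.}
The hypotheses give $H\ge3/2$.
Put $k=\lceil H/3\rceil$.
Then $k\le2H/3$, so $k<D$ and
\[
T:=\sum_{k\le d<D}\gamma^d\ge H-k\ge H/3.
\]
Put $m=k\lfloor\log_2|A|\rfloor\ge1$, and note that $H\log|A|\le6m$.
Fix a surjection from $A^k$ onto $\{-1,1\}^m$.

The state consists of a static part $(X,B,\xi)$ and the list of past actions.
The variables $X,B,\xi$ are independent, with $B$ uniform on $\{1,\dots,m\}$ and $\xi$ uniform on $\{-1,1\}$.
The first observation has density $z(\cdot\mid X)$.
Later observations have a fixed density that does not depend on the state.
The actions $a_1,\dots,a_k$ determine a vector $u\in\{-1,1\}^m$ through the surjection.
The reward is zero at depths $d<k$ and $\Rm\,\xi\,u_B$ at depths $d\ge k$.

For $d\ge1$ we have $L_h=z(o_1\mid X)/\E z(o_1\mid X)$, so $\Phi_d=\Phi$.
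Also $\Phi_0(n)=n^{-1/2}\le\Phi(n)$.
The sign $\xi$ is independent of $B$ and of the history, so $Q^*_\bP(b_0,a)=0$.

In $\bM$, the first observation has density $\frac1C\sum_iz(o\mid X_i)$.
The normalized weights then become proportional to $z(o\mid X_i)$ and almost surely never change again.
Optimizing each coordinate of $u$ gives
\begin{equation}\label{eq:Y}
Q^*_\bM(\bar b_0,a)=\Rm TY\ge\frac{\Vm Y}3,\qquad
Y=\frac1C\int\sum_{j=1}^m\Bigl|\sum_{i:B_i=j}\xi_i\,z(o\mid X_i)\Bigr|\,d\mu(o).
\end{equation}

\paragraph{A comparison of sample sizes.}
The sequence $n\Phi(n)$ is nondecreasing, and it is subadditive by the triangle inequality.
Hence $n\Phi(n)\le\lceil n/j\rceil\,j\Phi(j)$, and so
\begin{equation}\label{eq:scale}
n\,\Phi(n)\le(n+j)\,\Phi(j)\qquad\text{for all }n,j\ge1.
\end{equation}
From now on, let $n=\lceil C/m\rceil$ and $\beta=\Phi(n)$.
Then $\beta\ge n^{-1/2}\ge C^{-1/2}$.

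\paragraph{Size of the error.}
For independent fair signs and real $c_i$, Khintchine's inequality states that $\E|\sum_i\xi_ic_i|\ge(\sum_ic_i^2/2)^{1/2}$ \citep{szarek1976}.
Let $N_j$ be the number of particles with label $j$.
Conditioning on the labels, we obtain
\[
\E Y\ge\frac1{\sqrt2\,C}\,\E\sum_{j:N_j>0}N_j\Phi(N_j)=\frac1{\sqrt2}\,\E\Phi(N_{B_1}).
\]
Since $\E N_{B_1}=1+(C-1)/m\le2n$, \eqref{eq:scale} and Jensen's inequality give
\[
\E\Phi(N_{B_1})\ge\beta\,\E\frac n{n+N_{B_1}}\ge\frac\beta3.
\]
Thus $\E Y\ge\beta/(3\sqrt2)\ge\beta/10+\beta/8$.

Replacing one particle changes $Y$ by at most $2/C$.
So $\operatorname{Var}Y\le1/C\le\beta^2$ by \eqref{eq:bd}.
Cantelli's inequality, $\Prob(Y>\E Y-t)\ge t^2/(t^2+\operatorname{Var}Y)$, with $t=\beta/8$ gives $\Prob(Y>\beta/10)\ge1/65$.
By \eqref{eq:Y},
\begin{equation}\label{eq:lower}
\Prob\bigl(Q^*_\bM(\bar b_0,a)-Q^*_\bP(b_0,a)>\Vm\,\beta/30\bigr)\ge1/65.
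\end{equation}

\paragraph{Comparison with $\cB(C)$.}
Let $n_d=\lceil C/\ell_d\rceil$.
Then $n\le1+C/m\le n_d(1+\ell_d/m)$.
By \eqref{eq:scale},
\[
\Phi_d(n_d)\le\Phi(n_d)\le(1+n/n_d)\,\beta\le(2+\ell_d/m)\,\beta.
\]
Now \eqref{eq:ell} and $1+H\log|A|\le7m$ give $\cB(C)\le9\beta$.
With \eqref{eq:lower}, this proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:minimax} -- Worst-Case Particle Count}\label{app:minimax}

Take $c=1/21600$.
Then at least one of the following two cases holds.

\paragraph{Case 1: $C\le KH\log|A|/(10800\,\epsilon^2)$.}
Use the POMDP of Appendix~\ref{app:sensor} with $X$ uniform on $\{1,\dots,K\}$ and $o_1=X$.
Its weights satisfy $L_h\le K$.
Let $N$ be the number of $i\le n$ with $X_i=X_1$.
By symmetry and Jensen's inequality,
\[
\beta=\frac1n\,\E\sum_{o=1}^K\sqrt{\#\{i\le n:X_i=o\}}=\E N^{-1/2}\ge\Bigl(1+\frac{n-1}K\Bigr)^{-1/2}.
\]
Since $n-1\le C/m$, $H\log|A|\le6m$ and $\epsilon\le1/50$,
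\[
1+\frac{n-1}K\le\frac1{2500\,\epsilon^2}+\frac1{1800\,\epsilon^2}<\frac1{900\,\epsilon^2}.
\]
So $\beta>30\epsilon$.
By \eqref{eq:lower}, the error exceeds $\epsilon\Vm$ with probability at least $1/65>\delta$.

\paragraph{Case 2: $C\le\log(1/\delta)/(8\epsilon^2)$.}
Let the state be a static fair sign $\xi$, with reward $\Rm\xi$ and a single possible observation.
Then $L_h=1$, $Q^*_\bP=0$ and $Q^*_\bM=\Vm\bar\xi$, where $\bar\xi$ is the mean of the $C$ sampled signs.
Let $E=\{\bar\xi>\epsilon\}$.

Let $\Prob'$ be the law of $C$ independent signs with mean $\theta=\min\{1,\epsilon+C^{-1/2}\}$.
We have $\Prob'(E)\ge1/2$: this is immediate if $\theta=1$, and follows from Cantelli's inequality otherwise.
The relative entropy of one biased sign from a fair sign is at most their $\chi^2$ divergence, which is $\theta^2$.
The data processing inequality therefore gives
\[
\tfrac12\log\frac1{\Prob(E)}-\log2\le\mathrm{KL}(\Prob'\,\|\,\Prob)\le C\theta^2\le2C\epsilon^2+2.
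\]
Hence $\Prob(E)\ge\frac14e^{-4-4C\epsilon^2}\ge\frac14e^{-4}\sqrt\delta>\delta$, where the last step uses $\delta\le10^{-5}$.\qed

\end{document}
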